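\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\overline{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\bm{w}}
\newcommand{\bw}{\bar{\bm{w}}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\g}{\bm{g}}
\newcommand{\vv}{\bm{v}}
\newcommand{\ee}{\bm{e}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bom}{\bm{\omega}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\err}{err}
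\DeclareMathOperator{\sign}{sign}
\allowdisplaybreaks

\title{An Exponential Separation between Sharpness-Aware Minimization\\ and Gradient Descent with Wide Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent generalization bounds for Sharpness-Aware Minimization (SAM) with wide interpolating networks let the perturbation radius vanish, and they recover the rates of gradient descent. We show that a suitable fixed radius can reduce the sample complexity from exponential to polynomial in the input dimension $d$. We consider shallow ReLU networks of width $m$ in the Neural Tangent Kernel (NTK) scaling, the logistic loss, and the original stochastic SAM with constant step size and radius. Suppose that the input is the sum of an arbitrary NTK-separable signal in an unknown subspace and an orthogonal, sufficiently heavy-tailed noise. We prove that SAM erases the noise directions from the hidden neurons and reaches a small test error, with a polynomial sample size that does not depend on $m$. We then give two explicit distributions, one of them without heavy tails, that SAM learns from $\mathrm{poly}(d)$ samples. On these distributions, gradient descent and SGD with step sizes up to $m^{1/2-\Omega(1)}$ need $m^{\Omega(1)}$ samples, for all widths between $\mathrm{poly}(d)$ and $e^{\Omega(d)}$. The lower bound also covers SAM with radius $m^{1/2-\Omega(1)}$, so the advantage appears at radius $\sqrt m$, up to lower-order factors. Finally, gradient descent on the exact population loss, with a stable step size, is stuck for an exponential time under both the NTK and the mean-field scaling.
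\end{abstract}

\section{Introduction}\label{sc:intro}
A wide neural network can fit its training set in many ways, and the training algorithm decides which one is found. Sharpness-Aware Minimization (SAM) \cite{foret} evaluates each gradient after moving the parameters a distance $\rho$ uphill. In practice it often generalizes better than gradient descent (GD) and stochastic gradient descent (SGD), and the gain is reported to grow with over-parameterization \cite{shin}. How large this gain can be on a given network is a basic question for the theory.

Sun and Lin \cite{sunlin} recently analyzed SAM for shallow networks in the Neural Tangent Kernel (NTK) scaling. Using algorithmic stability, they obtained a generalization gap of $\tilde O(1/n)$ from $n$ NTK-separable samples. Over $T$ steps, their radius must be $\tilde O(1/T)$. The resulting rate is the one known for GD \cite{taheri}, and they leave open why SAM should do better. Separations from SGD have been proved in other models, notably for benign overfitting in convolutional networks \cite{chen} and for single-index targets \cite{arnaboldi}. In those models, however, the number of samples on which SGD is shown to fail is polynomial in the dimension.

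We keep the architecture, the logistic loss and the algorithm of \cite{sunlin}, and ask for NTK-separability only of a hidden component of the input. The remaining component is noise that does not predict the label by itself. Randomly initialized neurons respond mostly to this noise, so the tangent kernel of the full input can be useless.

In this setting we prove the following results, where $m$ is the width and $d$ the input dimension.
\begin{itemize}
\item \emph{SAM learns every NTK-separable signal under sufficiently heavy-tailed noise} (Theorems~\ref{thm:gen} and~\ref{thm:noise}). It uses one step size and one radius throughout, and the sample size does not depend on $m$.
\item \emph{The gain can be exponential} (Corollary~\ref{cor:sep}). On two explicit distributions SAM needs $\mathrm{poly}(d)$ samples. GD and SGD with any batch size and any step sizes up to $m^{1/2-\Omega(1)}$ need $m^{\Omega(1)}$ samples, and $m$ may be as large as $e^{\Omega(d)}$. One of the two distributions is supported on an ellipsoid and has no heavy tails.
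\item \emph{The critical radius is $\sqrt m$.} The lower bound extends to both variants of SAM with $\rho\le m^{1/2-\Omega(1)}$, while $\rho=\sqrt m/\mathrm{poly}(d)$ succeeds on the heavy-tailed distribution.
\item \emph{Rescaling the output does not rescue GD} (Theorem~\ref{thm:pop}). Even with infinite data and the mean-field scaling, GD with a stable step size is stuck for an exponential time.
\end{itemize}
To our knowledge, no earlier result shows SAM learning from polynomially many samples a problem on which GD and SGD, on the same network, need super-polynomially many.

The upper bounds come from a part of the SAM update that survives averaging over the label. The ascent step switches off weakly active neurons whose output sign agrees with the label, a fact already used in \cite{chen}. Neurons of the opposite sign still have their pre-activations lowered. In directions that do not predict the label, the net effect is a contraction. Our key lemma shows that this contraction persists however the loss weights the examples. We can therefore treat noise removal and signal learning as simultaneous processes.

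Section~\ref{sc:pre} describes the setting. Section~\ref{sc:upper} states the bounds for SAM, and Section~\ref{sc:lower} the lower bounds and the separation. Section~\ref{sc:strategy} gives the main arguments, Section~\ref{sc:related} reviews the literature, and Section~\ref{sc:con} discusses limitations. The appendices contain the remaining proofs.

\paragraph*{Related works.} Section~\ref{sc:related} compares our results with earlier separations and credits the techniques that we borrow.

\paragraph*{Notations.} We write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. Vectors are bold and $\norm{\cdot}$ is the Euclidean norm. Averages over neurons are written $\av u_j=\frac1m\sum_{j=1}^m u_j$. The symbols $O$ and $\Omega$ hide absolute constants, and $\tilde O$ also hides logarithms. The symbol $o(1)$ refers to $d\to\infty$, uniformly in the other parameters.

\section{Preliminary}\label{sc:pre}
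The training set $S=\{(\x_i,y_i)\}_{i\in[n]}$ is drawn i.i.d.\ from a distribution $D$ on $\R^d\times\{\pm1\}$. The network and the logistic loss are
\[
\Phi(\w,\x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\,\sigma\big(\ip{\w^{(j)}}{\x}\big),\qquad
F(\w;\x,y)=\log\big(1+e^{-y\Phi(\w,\x)}\big).
\]
Only $\w=[\w^{(1)};\dots;\w^{(m)}]$ is trained. We use the usual symmetric initialization. The width $m$ is even, and for $j\le m/2$ the vectors $\w_1^{(j)}=\w_1^{(j+m/2)}$ are i.i.d.\ $\mathcal N(0,I_d)$, with $a_j=1$ and $a_{j+m/2}=-1$. Thus $\Phi(\w_1,\cdot)=0$. We measure performance by
\[
F_D(\w)=\E_{D}F(\w;\x,y),\qquad \err_\theta(\w)=\Pr\nolimits_{D}\big(y\Phi(\w,\x)\le\theta\big).
\]
For every $\theta\ge0$, the classification error is at most $\err_\theta$.

\begin{assumption}[Activation Function]\label{as:sigma}
We have $\sigma(u)=\int_0^u\sigma'$, where $\sigma'$ is non-decreasing, equals $0$ on $(-\infty,0]$, and equals $1$ on $(\zeta,\infty)$ for some $\zeta\in[0,1]$.
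\end{assumption}
This assumption is in force throughout. The case $\zeta=0$ is the ReLU. For $\zeta>0$ one can take $\sigma$ smooth, as required in \cite{sunlin}. In all cases
\begin{equation}\label{eq:homog}
\sigma(u)\in[u_+-\zeta,\,u_+]\qquad\text{and}\qquad u\sigma'(u)\in[u_+-\zeta,\,u_+].
\end{equation}

Let $V$ be a proper subspace of $\R^d$, unknown to the algorithm. Let $P$ and $P^\perp$ be the orthogonal projections onto $V$ and $V^\perp$. We call $\z=P\x$ the \emph{signal} and $\bxi=P^\perp\x$ the \emph{noise}.

\begin{assumption}[Data Distribution]\label{as:data}
Almost surely $\norm{\z}\le1$ and $0<\norm{\x}\le R$. Moreover $\E[y\mid\bxi]=0$, and there is $\Lambda>0$ such that for all unit $\ee\in V^\perp$ and all $s\in(0,1]$,
\begin{equation}\label{eq:spread}
\E\big[\ip{\ee}{\bxi}\,\ind{0<\ip{\ee}{\bxi}\le s\norm{\bxi}}\big]\ge\Lambda s^2 .
\end{equation}
\end{assumption}

\begin{assumption}[NTK-Separable Signal]\label{as:signal}
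There are $\gamma\in(0,1]$, $\varepsilon\ge0$ and a measurable map $\vv:\R^d\to V$ with $\norm{\vv(\cdot)}\le1$ such that
\[
\psi(\z):=\E_{\g\sim\mathcal N(0,I_d)}\big[\ind{\ip{\g}{\z}>0}\ip{\vv(\g)}{\z}\big]
\]
satisfies $y\psi(\z)\ge0$ almost surely and $\Pr(y\psi(\z)<\gamma)\le\varepsilon$.
\end{assumption}

With $\varepsilon=0$, Assumption~\ref{as:signal} is the separability condition of \cite{nitanda,ji}, imposed on the signal alone. The noise need not be independent of the signal. The parameter $\Lambda$ measures its mean size in every direction of $V^\perp$.

\begin{proposition}[Isotropic noise]\label{prop:iso}
Suppose that $\dim V^\perp\ge3$ and that the law of $\bxi$ is invariant under the orthogonal maps of $V^\perp$. Then \eqref{eq:spread} holds with $\Lambda=\E\norm{\bxi}/(2d)$.
\end{proposition}

The separation uses the following family. In all statements about it, $d$ is sufficiently large.

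\begin{example}[The distributions $D_p$]\label{ex:hard}
Let $V$ be a plane, $K=4d\lceil\log d\rceil$, $L=d^{76}$ and $p\in[0,1]$. Draw $\bom$ uniformly from the unit sphere of $\R^d$. Independently, let $L'=L$ with probability $p$ and $L'=1$ otherwise. With $\varphi$ the polar angle of $P\bom$ in $V$, set
\[
\x=P\bom+L'P^\perp\bom,\qquad y=\sign\cos(K\varphi).
\]
The label is a deterministic function of the signal, and $1\le\norm{\x}\le L$. For small $p$, rare bursts amplify the noise. For $p=1$, the inputs lie on a fixed ellipsoid.
\end{example}

\begin{proposition}\label{prop:hard}
For $p>0$, the distribution $D_p$ satisfies Assumptions~\ref{as:data} and~\ref{as:signal} with $R=L$, $\Lambda=pL/(4d)$, $\gamma=d^{-2}$ and $\varepsilon=2d^{-1/5}$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:ex}. The algorithm is stochastic SAM, exactly as in \cite{sunlin}. At each step $t\in[T]$, it draws $(\x,y)$ uniformly from $S$ and sets
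\begin{equation}\label{eq:sam}
\tilde\w_t=\w_t+\rho\,\frac{\nabla F(\w_t;\x,y)}{\norm{\nabla F(\w_t;\x,y)}},\qquad
\w_{t+1}=\w_t-\eta\,\nabla F(\tilde\w_t;\x,y).
\end{equation}
Gradients are computed with $\sigma'$, and $\tilde\w_t=\w_t$ if the first gradient vanishes. We express the radius, the step size and the training time per neuron:
\[
r=\frac{\rho}{\sqrt m},\qquad \tau=\frac{\eta}{\sqrt m},\qquad \alpha=\tau T .
\]
Since $\norm{\w_1}\approx\sqrt{md}$, the perturbation is small relative to the initial weights whenever $r\ll\sqrt d$.

\section{Generalization Bounds of SAM with a Fixed Radius}\label{sc:upper}
In this section, $\w_t$ denotes the iterates of \eqref{eq:sam}. Expectations are taken over the training set, the initialization and the draws of the algorithm.

\begin{theorem}\label{thm:gen}
Let Assumptions~\ref{as:data} and~\ref{as:signal} hold, and let $\Pr(\norm{\bxi}>1)\le p$. If
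\[
\Lambda\ge(100d/r^2)^3,\qquad \zeta\le r,\qquad m\ge r^{-2},\qquad \tau\le R^{-2},\qquad n\ge R^4,
\]
then
\[
\frac1T\sum_{t=1}^T\E\,\Pr\nolimits_D\Big(y\Phi(\w_t,\x)\le\frac{\rho\norm{\x}}{16}\Big)\le\varepsilon+\frac{170}{\gamma}\sqrt{p+\alpha+\frac r\alpha}.
\]
\end{theorem}

The bound is small when the noise is heavy-tailed, in the sense that its norm rarely exceeds $1$ but has a large mean. It applies over the whole range $r/\gamma^2\ll\alpha\ll\gamma^2$ of training times.

\begin{corollary}
Let Assumptions~\ref{as:data} and~\ref{as:signal} hold with $\varepsilon\in(0,1)$, and let $\sigma$ be the ReLU. Suppose that $\Pr(\norm{\bxi}>1)\le(\varepsilon\gamma)^2$ and $\Lambda\ge10^6d^3(\varepsilon\gamma)^{-24}$. For any $m\ge(\varepsilon\gamma)^{-8}$ and $n\ge R^4$, take $r=(\varepsilon\gamma)^4$, $\alpha=(\varepsilon\gamma)^2$ and $T=\lceil R^2\rceil$. Then a uniformly chosen iterate has expected classification error $O(\varepsilon)$.
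\end{corollary}

The next theorem explains why the noise does no harm: SAM moves the hidden neurons into the signal subspace. It needs no assumption on how the label depends on the signal, and it holds at every width.

\begin{theorem}\label{thm:noise}
Let Assumption~\ref{as:data} hold. If $\alpha\le1$, $\tau\le R^{-2}$ and $n\ge R^4$, then
\[
\frac1T\sum_{t=1}^T\E\av\norm{P^\perp\w_t^{(j)}}\le\frac{29d}{\Lambda\alpha}+\frac{47d}{(\Lambda\alpha r^2)^{1/3}} .
\]
\end{theorem}

At initialization, $\norm{P^\perp\w_1^{(j)}}$ is of order $\sqrt{\dim V^\perp}$. Stronger noise gives a better bound, because the noise itself drives the contraction.

In Theorem~\ref{thm:gen}, heavy tails let a single radius be large enough to remove the noise and small enough to fit an arbitrary separable signal. For the labels of Example~\ref{ex:hard} they can be dispensed with, and the guarantee then holds for the last iterate.

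\begin{theorem}\label{thm:light}
Let $\sigma$ be the ReLU and $D=D_1$. If $r\ge\log d$, $\min\{n,m\}\ge L^{16}$, $\tau\le L^{-16}$ and $d^{-5}\le\alpha\le d^{-4}$, then $\E\err_1(\w_{T+1})=o(1)$.
\end{theorem}

We prove Theorems~\ref{thm:gen} and~\ref{thm:noise} in Section~\ref{sc:strategy}, and Theorem~\ref{thm:light} in Appendix~\ref{app:light}.

\section{Lower Bounds and the Exponential Separation}\label{sc:lower}
We compare SAM with all sequences that start at $\w_1$ and have the form
\begin{equation}\label{eq:scheme}
\w_{t+1}=\w_t-\sum_{i=1}^n\eta_{t,i}\nabla F(\tilde\w_{t,i};\x_i,y_i),\qquad
\eta_{t,i}\ge0,\quad\sum_{i=1}^n\eta_{t,i}\le\eta,\quad\norm{\tilde\w_{t,i}-\w_t}\le\rho .
\end{equation}
The coefficients and the perturbations may be chosen in any way, even with knowledge of $D$. For $\rho=0$, this covers GD and SGD with arbitrary batches and step-size schedules. For $\rho>0$, it covers both the full-batch and the stochastic variant of SAM.

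\begin{theorem}\label{thm:lower}
Let $D=D_p$ with $p\in[0,1]$. Let $\zeta\le d^{-2}$, $m\le e^{d/1000}$ and
\[
\kappa:=\frac{1+\eta+\rho+\log T}{\sqrt m}\le(ndL)^{-40}.
\]
With probability $1-o(1)$ over $S$ and $\w_1$, every sequence \eqref{eq:scheme} satisfies, for all $t\le T+1$,
\[
\err_{\sqrt\kappa}(\w_t)\ge\frac12-o(1)\qquad\text{and}\qquad F_D(\w_t)\ge\log2-o(1).
\]
\end{theorem}

Thus the population loss is essentially no better than that of the zero function. On about half of the test points, the output has the wrong sign or is smaller than $n^{-20}$. This is a failure of generalization, since GD does interpolate $S$ (see the remark after the proof of Proposition~\ref{prop:lazy}). The case $p=0$ shows that removing the anisotropy of the inputs does not help these methods.

\begin{corollary}[Exponential separation]\label{cor:sep}
Let $\sigma$ be the ReLU and $D=D_p$ with $p\in\{d^{-5},1\}$. Let $0<\beta\le1/2$, $m\le e^{d/1000}$ and $L^{16}\le n\le m^{\beta/50}$.
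\begin{enumerate}
\item[(i)] Stochastic SAM with $\eta=1$, a fixed radius and at most $\sqrt m$ steps returns a network with $\E\err_1=o(1)$. One can take $\rho=d^{-11}\sqrt m$ if $p=d^{-5}$, and $\rho=\sqrt m\log d$ if $p=1$.
\item[(ii)] With probability $1-o(1)$, every sequence \eqref{eq:scheme} with $\eta,\rho,\log T\le m^{1/2-\beta}$ has $\err_{n^{-20}}\ge\frac12-o(1)$ at every iterate.
\end{enumerate}
\end{corollary}
\begin{proof}
Note that $m\ge n^{100}$. For $p=d^{-5}$, take $T=\lfloor d^{-5}\sqrt m\rfloor$ and return a uniformly chosen iterate. By Proposition~\ref{prop:hard}, $\Lambda=d^{70}/4\ge(100d/r^2)^3$. Also $\rho\norm{\x}\ge16$. Theorem~\ref{thm:gen} therefore bounds the expected error by $2d^{-1/5}+O(d^{-1/2})$. For $p=1$, take $T=\lfloor d^{-4}\sqrt m\rfloor$ and apply Theorem~\ref{thm:light}. In (ii) we have $\kappa\le4m^{-\beta}\le n^{-44}\le(ndL)^{-40}$, so Theorem~\ref{thm:lower} applies.
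\end{proof}

At the largest admissible width, SAM needs $\mathrm{poly}(d)$ samples and its competitors need $e^{\Omega(\beta d)}$. At polynomial width, SAM also runs in polynomial time, and widening the network raises the lower bound to any prescribed power of $d$.

One might suspect that SAM only helps the network leave the kernel regime, which GD can also do after a rescaling of the output. The next result shows that such a rescaling is not enough. It covers the mean-field scaling, where $\ell(u)=\log(1+e^{-u/\sqrt m})$, as well as losses that demand a large margin.

\begin{theorem}\label{thm:pop}
Let $D=D_p$ with $p\in[0,1]$, and let $m\le e^{d/1000}$. With probability $1-o(1)$ over $\w_1$, the following holds. Let $\ell$ be convex and differentiable, and suppose that $\mathcal L(\w)=\E_D\,\ell(y\Phi(\w,\x))$ has a $(1/\eta)$-Lipschitz gradient. If $\eta T|\ell'(0)|\le e^{d/100}$, then the iterates $\w_{t+1}=\w_t-\eta\nabla\mathcal L(\w_t)$ satisfy $|\Phi(\w_t,\x)|\le e^{-d/500}$ for all $t\le T+1$ and all $\x$ in the support of $D$.
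\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\section{Proof Strategy and Discussion}\label{sc:strategy}
We first study a single SAM step. We then follow the noise components and the signal components of the neurons through two separate potentials.

\subsection{Properties of One SAM Step}
Consider a step from $\w$ on the example $(\x,y)$. Let $h(\w,\x)=\Phi(\w,\x)/\sqrt m$, and put
\[
s_j=ya_j,\qquad c_j=\ip{\w^{(j)}}{\z},\qquad b_j=\ip{\w^{(j)}}{\bxi},\qquad u_j=c_j+b_j,\qquad N=\big(\av\sigma'(u_j)^2\big)^{1/2}.
\]
Let $\lambda=r\norm{\x}/N$ if $N>0$, and $\lambda=r\norm{\x}$ otherwise. Since $N\le1$, and by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:lambda}
\lambda\ge r\norm{\x},\qquad \av\lambda\sigma'(u_j)\le r\norm{\x}.
\end{equation}
The derivative of the loss cancels in the normalized ascent step. Hence the perturbed pre-activations and the update are
\begin{equation}\label{eq:step}
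\tilde u_j=u_j-\lambda s_j\sigma'(u_j),\qquad
\w^{(j)}\leftarrow\w^{(j)}+\tau q\,s_j\sigma'(\tilde u_j)\,\x,\qquad
q=\frac1{1+e^{\sqrt m\,y\tilde h}},
\end{equation}
where $y\tilde h=\av s_j\sigma(\tilde u_j)$. In particular, for all $j$ and $t\le T+1$,
\begin{equation}\label{eq:move}
\norm{\w_t^{(j)}-\w_1^{(j)}}\le\alpha R,\qquad\norm{P(\w_t^{(j)}-\w_1^{(j)})}\le\alpha .
\end{equation}

The weight $q$ and the shift $\lambda$ depend on all neurons, so they may be correlated with the noise in a complicated way. The key lemma eliminates both. Define
\[
G(u;s,\lambda)=s\,u_+-\ind{s=1}\,\big(\min\{u,\lambda-u\}\big)_+ ,
\]
which is $2$-Lipschitz in $u$.

\begin{lemma}\label{lem:key}
For every $\w$ and every example,
\[
q\av s_j\sigma'(\tilde u_j)b_j\le\av G\big(b_j;s_j,r\norm{\bxi}\big)+3\av|c_j|+3 .
\]
\end{lemma}
\begin{proof}
Let $A=\av s_j\sigma'(\tilde u_j)u_j$, so that the left side is at most $qA+\av|c_j|$. Substituting $u_j=\tilde u_j+\lambda s_j\sigma'(u_j)$ and using \eqref{eq:homog} gives $A\ge y\tilde h-\zeta$. Since $u/(1+e^u)\le1$ for all real $u$,
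\[
qA=A-(1-q)A\le A+\zeta+\frac{-y\tilde h}{1+e^{-\sqrt m\,y\tilde h}}\le A+2 .
\]
Next we claim that $s_j\sigma'(\tilde u_j)u_j\le G(u_j;s_j,r\norm{\bxi})+\zeta$ for each $j$. If $u_j\le0$, then $\tilde u_j=u_j$, and both the left side and $G$ vanish. Let $u_j>0$. If $s_j=-1$, then $\tilde u_j\ge u_j$, so the left side is at most $-\sigma'(u_j)u_j\le-u_j+\zeta$. If $s_j=1$, then $G\ge0$ and there are three cases. For $u_j\le\zeta$, the left side is at most $\zeta$. For $\zeta<u_j\le r\norm{\bxi}$, it is zero, because $\tilde u_j=u_j-\lambda\le0$. For $u_j>r\norm{\bxi}$, it is at most $u_j=G$. This proves the claim. Finally, replacing $u_j$ by $b_j$ in $G$ costs at most $2|c_j|$.
\end{proof}

The first term of $G$ has mean zero when the noise does not predict the label. The second term is never positive, and it disappears when $\rho=0$. It is the contraction that distinguishes SAM from SGD.

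\subsection{Proof of Theorems~\ref{thm:gen} and~\ref{thm:noise}}
We write $\bE$ for the expectation that also averages over a uniform $t\in[T]$. We use two standard facts \cite[Lemmas 26.2 and 26.9]{ssbd}. The expected one-sided uniform deviation of a function class is at most twice its expected Rademacher complexity. Applying a $C$-Lipschitz map at each sample point multiplies this complexity by at most $C$.

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
For $\bm u\in\R^d$, let $G_j(\bm u)$ and $\widehat G_j(\bm u)$ be the means of $G(\ip{\bm u}{\bxi};ya_j,r\norm{\bxi})$ under $D$ and over $S$. Write $P^\perp\bm u=\nu\ee$ with $\ee\in V^\perp$ a unit vector, and let $b=\nu\ip{\ee}{\bxi}$. By $\E[y\mid\bxi]=0$ and \eqref{eq:spread} with $s=\min\{1,r/(2\nu)\}$,
\[
G_j(\bm u)\le-\frac12\E\big[b\,\ind{0<b\le r\norm{\bxi}/2}\big]\le-\frac\Lambda2J(\nu),\qquad J(\nu):=\min\Big\{\nu,\frac{r^2}{4\nu}\Big\}.
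\]
Conditionally on $\w_1$, the two facts above give
\[
\E\sup_{\norm{\bm u-\w_1^{(j)}}\le R}\big(\widehat G_j(\bm u)-G_j(\bm u)\big)\le\frac{4R^2}{\sqrt n}\le4 .
\]
By \eqref{eq:move}, this ball contains every iterate of neuron $j$. The drawn example is independent of $\w_1$, so \eqref{eq:move} also gives $\E|c_j|\le2$.

Let $\nu_{j,t}=\norm{P^\perp\w_t^{(j)}}$. By \eqref{eq:step},
\[
\tfrac12\nu_{j,t+1}^2\le\tfrac12\nu_{j,t}^2+\tau q\,s_j\sigma'(\tilde u_j)b_j+\tfrac12\tau^2R^2 .
\]
We average over $j$, apply Lemma~\ref{lem:key}, and take the expectation, first over the drawn example. As $4+6+3+\frac12\le14$,
\[
\tfrac12\E\av\nu_{j,t+1}^2\le\tfrac12\E\av\nu_{j,t}^2-\tfrac{\tau\Lambda}2\E\av J(\nu_{j,t})+14\tau .
\]
Summing over $t$, with $\E\nu_{j,1}^2\le d$ and $\alpha\le1$, we obtain
\[
\bE\av\nu_{j,t}^2\le29d,\qquad\bE\av J(\nu_{j,t})\le\frac{29d}{\Lambda\alpha}.
\]
Now $\nu=J(\nu)$ for $\nu\le r/2$, and $\nu=J(\nu)^{1/3}(2\nu^2/r)^{2/3}$ for $\nu>r/2$. H\"older's inequality and $29\cdot4^{1/3}\le47$ complete the proof.
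\end{proof}

Once the noise components are small, a typical example activates nearly the same neurons as its signal did at initialization. A perceptron-type argument in $V$ then shows that $q$ is usually small. This forces a large margin, because $q$ is computed after the ascent step. The result, proved in Appendix~\ref{app:margin}, is as follows.

\begin{proposition}[Training Margin]\label{prop:margin}
Under the conditions of Theorem~\ref{thm:gen}, let $\delta=p+\alpha+r/\alpha\le1$. Then
\[
\bE\,\frac1n\sum_{i=1}^n\ind{y_ih(\w_t,\x_i)\le r\norm{\x_i}/8}\le\varepsilon+\frac{136\sqrt\delta}{\gamma}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
We may assume that $\delta\le1$, so $r\le\alpha\le1$. Condition on $\w_1$, and consider the functions $(\x,y)\mapsto yh(\w,\x)/\norm{\x}$ with $\max_j\norm{\w^{(j)}-\w_1^{(j)}}\le R$. By \eqref{eq:move}, this class contains all iterates. Contraction, applied to each neuron separately, bounds its Rademacher complexity by $R/\sqrt n$.

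Compose these functions with the $(16/r)$-Lipschitz ramp that equals $1$ below $r/16$ and $0$ above $r/8$. It follows that the quantity in the theorem exceeds the one in Proposition~\ref{prop:margin} by at most $32R/(r\sqrt n)$. Since $n\ge R^4$ and $R\ge\Lambda\ge r^{-2}$, this excess is at most $32r\le32\sqrt\delta/\gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $M=ndL$. The lower bound combines two facts, both proved in Appendix~\ref{app:lower}. First, with a small radius the network memorizes $S$ before any neuron has moved appreciably.

\begin{proposition}[Movement Bound]\label{prop:lazy}
Under the conditions of Theorem~\ref{thm:lower}, with probability $1-o(1)$, every sequence \eqref{eq:scheme} satisfies $\norm{\w_t^{(j)}-\w_1^{(j)}}\le M^8\kappa$ for all $j$ and $t\le T+1$.
\end{proposition}

Second, such a network is close to a polynomial of degree $d$, which cannot follow the $2K$ sign changes of the label.

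\begin{proposition}[Correlation Bound]\label{prop:corr}
Let $D=D_p$ and $m\le e^{d/1000}$. With probability $1-o(1)$ over $\w_1$, the following holds. If $\max_j\norm{\w^{(j)}-\w_1^{(j)}}\le\delta\le1$, and if $\Psi:\R\to[-1,1]$ is non-decreasing and $(1/\theta)$-Lipschitz, then
\[
\E_D\big[y\Psi(\Phi(\w,\x))\big]\le\frac dK+\frac{L(2\delta+3m^{-1/2})}{\theta}.
\]
\end{proposition}

For $\delta=M^8\kappa$ and $\theta\ge\sqrt\kappa$, the right side is at most $d/K+5M^9\sqrt\kappa=o(1)$. Let $\Psi(u)$ be $u/\sqrt\kappa$ clipped to $[-1,1]$. Then $\E_D[y\Psi(\Phi)]\ge1-2\err_{\sqrt\kappa}$, which gives the first claim of Theorem~\ref{thm:lower}. For $\Psi(u)=\tanh(u/2)$, the logistic loss equals $-\log\frac{1+y\Psi(\Phi)}2$. Jensen's inequality then gives the second claim. \qed

\section{Related works}\label{sc:related}
\subsection{Sharpness-Aware Minimization}
\paragraph*{Generalization bounds and implicit bias.}
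The first bound for SAM was PAC-Bayesian \cite{foret}. The stability bounds for smooth convex losses \cite{schliserman} and for interpolating networks \cite{sunlin} deteriorate as the radius grows, and \cite{schliserman} shows that SAM can be worse than GD. Other works identify the sharpness measure that SAM minimizes \cite{wenma}, its implicit bias in diagonal networks \cite{andflam,moon}, and the dependence of effective perturbations on the width \cite{haas}. Flatness alone does not guarantee generalization \cite{wenli}, and our arguments do not rely on it.

\paragraph*{Separations from SGD.}
The closest work is that of Chen et al.\ \cite{chen}. For data with a single linear feature, they show that SAM followed by SGD overfits benignly at signal strengths where SGD alone does not. Their SGD threshold is linear in $d/n$. They use the deactivation of neurons to prevent the memorization of training noise. We use it to remove the random initialization from the noise directions, which makes new nonlinear features available. Andriushchenko et al.\ \cite{lowrank} observed that SAM produces low-rank features, and isolated a term in one update that lowers pre-activations. Theorem~\ref{thm:noise} proves an effect of this type along the whole trajectory. Arnaboldi et al.\ \cite{arnaboldi} obtain polynomial gains for two-gradient methods, including un-normalized SAM, through implicit transformations of a real-valued label.

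\subsection{Generalization in Neural Networks}
\paragraph*{Margin analyses.}
The proofs of Propositions~\ref{prop:margin} and~\ref{prop:lazy} adapt the perceptron argument \cite{novikoff} in the form developed for wide networks in \cite{nitanda,ji}.

\paragraph*{Hard distributions.}
That linearized networks behave like low-degree polynomials in high dimension is due to Ghorbani et al.\ \cite{ghorbani}. Oscillating labels were used against gradient methods by Shamir \cite{shamir}; see \cite{barzilai} for recent lower bounds on SGD. The idea of letting the input distribution reveal the relevant directions appears in \cite{daniely,mousavi}. In those works ordinary gradient methods exploit this information. In our setting they do not, while SAM does.

\section{Conclusion}\label{sc:con}
We have shown that the perturbation in SAM can act as a mechanism for feature learning. At radii of order $\sqrt m$, it removes uninformative directions from the hidden neurons of a wide network, and the resulting gain in sample complexity can be exponential.

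The results have the following limitations. First, they are asymptotic. The polynomial exponents are very large, and the noise must be polynomially stronger than the signal on average. Second, the finite-sample lower bound requires a width polynomially larger than the sample size, and its bound on the error counts outputs below $\sqrt\kappa$ as mistakes. It does not cover weight decay, adaptive methods, step sizes near $\sqrt m$, or narrower networks, where gradient noise may itself regularize \cite{blanc}. Third, the upper bounds hold over a range of training times rather than in the limit, and they concern the stochastic variant. Whether full-batch SAM with a large radius has the same advantage remains open.

\appendix

\section{Examples of the Data Assumptions}\label{app:ex}
\begin{proof}[Proof of Proposition~\ref{prop:iso}]
We can write $\ip{\ee}{\bxi}=\norm{\bxi}\,U$, where $U$ is independent of $\norm{\bxi}$ and is a coordinate of a uniform unit vector in $V^\perp$. Its density $f$ is non-increasing on $[0,1]$. Hence
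\[
\int_0^suf(u)\,du=s^2\int_0^1uf(su)\,du\ge s^2\,\E U_+\ge\frac{s^2}2\E U^2\ge\frac{s^2}{2d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
The angle $\varphi$ is uniform and independent of $(\norm{\z},\bxi)$, so $\E[y\mid\bxi]=0$. Also $\E\norm{\bxi}\ge pL\,\E\norm{P^\perp\bom}^2\ge pL/2$, and Proposition~\ref{prop:iso} gives the value of $\Lambda$.

Let $\vartheta$ be the polar angle of $P\g$, and take $\vv(\g)=\sin(K\vartheta)(-\sin\vartheta,\cos\vartheta)\in V$. Substituting $\vartheta=\varphi+u$ and using that $4$ divides $K$, we get
\[
\psi(\z)=-\frac{\norm{\z}}{2\pi}\int_{-\pi/2}^{\pi/2}\sin(K\varphi+Ku)\sin u\,du=\frac{K}{\pi(K^2-1)}\norm{\z}\cos(K\varphi).
\]
Thus $y\psi(\z)\ge\norm{\z}|\cos K\varphi|/(\pi K)$. For $s\in[0,1]$ we have $\Pr(\norm{\z}\le s)=1-(1-s^2)^{(d-2)/2}$, so
\begin{equation}\label{eq:small}
s^2\le\Pr(\norm{\z}\le s)\le ds^2,\qquad\text{and also}\qquad\Pr(|\cos K\varphi|\le s)\le s .
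\end{equation}
Therefore, with probability at least $1-2d^{-1/5}$,
\begin{equation}\label{eq:typical}
\norm{\z}\ge d^{-3/5}\qquad\text{and}\qquad|\cos K\varphi|\ge d^{-1/5}.
\end{equation}
On this event $y\psi(\z)\ge d^{-2}$.
\end{proof}

\section{Proof of the Training Margin Bound}\label{app:margin}
\begin{proof}[Proof of Proposition~\ref{prop:margin}]
We use the notation of \eqref{eq:step} at step $t$, and write $c_j^1=\ip{\w_1^{(j)}}{\z}$. The drawn example has law $D$ and is independent of $\w_1$. From $\delta\le1$ and $R\ge\Lambda$ we get $\tau\le r\le\alpha\delta\le\alpha\le1$. Theorem~\ref{thm:noise} and the condition on $\Lambda$ then give $\bE\av\norm{P^\perp\w_t^{(j)}}\le r$.

\emph{Step 1: activation patterns.} Let $e_j=|b_j|+\lambda\sigma'(u_j)+\zeta$. By \eqref{eq:lambda},
\begin{equation}\label{eq:e}
\bE\big[\ind{\norm{\bxi}\le1}\av e_j\big]\le r+2r+r=4r .
\end{equation}
Both $u_j$ and $\tilde u_j$ are within $e_j-\zeta$ of $c_j$, and $|c_j-c_j^1|\le\alpha\norm{\z}$. Call $j$ \emph{stable} if $|c_j^1|>\alpha\norm{\z}+e_j$. A stable neuron has $\sigma'(u_j)=\sigma'(\tilde u_j)=\ind{c_j^1>0}$.

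Let $\mu$ be the fraction of unstable neurons. An unstable neuron has $|c_j^1|\le2\alpha\norm{\z}$ or $\norm{\z}\le e_j/\alpha$. Since $c_j^1\sim\mathcal N(0,\norm{\z}^2)$, \eqref{eq:e} yields
\begin{equation}\label{eq:mu}
\bE\big[\mu\norm{\z}\big]\le2\alpha+4r/\alpha+p\le4\delta .
\end{equation}

\emph{Step 2: the signal potential.} Let $B=\alpha\sqrt\delta$, $\vv_j=\vv(\w_1^{(j)})$ and
\[
\Delta_t=\tfrac12\av\norm{P(\w_t^{(j)}-\w_1^{(j)})-Ba_j\vv_j}^2 .
\]
Then $\Delta_1\le B^2/2$. By \eqref{eq:step}, $\Delta_{t+1}-\Delta_t\le\tau q\,(I_1-BI_2)+\tau^2/2$, where
\[
I_1=\av s_j\sigma'(\tilde u_j)(c_j-c_j^1),\qquad I_2=\av y\,\sigma'(\tilde u_j)\ip{\vv_j}{\z}.
\]

The quantities $\sigma'(\tilde u_j)(c_j-c_j^1)$ and $\sigma(\tilde u_j)-(c_j^1)_+$ differ by at most $e_j$ if $j$ is stable, and by at most $e_j+2\alpha\norm{\z}$ otherwise. The symmetric initialization gives $\av s_j(c_j^1)_+=0$. Therefore
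\[
I_1\le y\tilde h+\av e_j+2\alpha\mu\norm{\z}.
\]
We use this bound when $\norm{\bxi}\le1$, and the bound $I_1\le\alpha$ otherwise. Since $qy\tilde h\le m^{-1/2}\le r$, \eqref{eq:e} and \eqref{eq:mu} give
\[
\bE[qI_1]\le5r+8\alpha\delta+\alpha p\le13\alpha\delta .
\]

Let $\psi_m(\z)=\av\ind{c_j^1>0}\ip{\vv_j}{\z}$. Given $\z$, this is an average of $m/2$ independent terms bounded by $1$, with mean $\psi(\z)$. So $\bE|\psi_m-\psi|\le\sqrt{2/m}\le2\delta$. Since $I_2\ge y\psi-|\psi_m-\psi|-\mu\norm{\z}$, we get $\bE[qI_2]\ge\bE[qy\psi]-6\delta$. Summing the increments of $\Delta_t$ and dividing by $\alpha B$,
\begin{equation}\label{eq:q}
\bE[q\,y\psi(\z)]\le\frac B{2\alpha}+\frac{13\alpha\delta+\tau/2}{B}+6\delta\le20\sqrt\delta .
\end{equation}

\emph{Step 3: margins.} As $\sigma$ is convex and non-decreasing,
\[
y\tilde h\le yh(\w_t,\x)-\lambda\av\ind{s_j=-1}\sigma'(u_j)^2\le yh(\w_t,\x)-r\norm{\x}(X-\mu),
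\]
where $X=\av\ind{s_j=-1,\ c_j^1>0}$. Suppose that $yh(\w_t,\x)\le r\norm{\x}/8$. Then $X<3/16$, or $\mu>1/16$, or $q\ge1/2$.

We bound the probabilities of these three events on $\{y\psi(\z)\ge\gamma\}$, where also $\norm{\z}\ge\gamma$. Given the example, $X$ has mean $1/4$ and variance $1/(8m)$, so the first is at most $32/m$. The second is at most $64\delta/\gamma$ by \eqref{eq:mu}. The third is at most $40\sqrt\delta/\gamma$, by \eqref{eq:q} and $y\psi\ge0$. Their sum is at most $136\sqrt\delta/\gamma$, and the event $\{y\psi<\gamma\}$ adds at most $\varepsilon$. Given $S$ and $\w_t$, the drawn example is uniform on $S$, so this is the claimed bound.
\end{proof}

\section{Proof in the Light-Tailed Setting}\label{app:light}
We prove Theorem~\ref{thm:light}. For $a\in\{\pm1\}$ and $\bm u\in\R^d$, let
\[
\g_a(\bm u;\x,y)=\ind{y=-a}\,\ind{\ip{\bm u}{\x}>0}\,\x,\qquad\g_a(\bm u)=\E_D\,\g_a(\bm u;\x,y).
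\]
By \eqref{eq:step}, a neuron with $u_j\le r\norm{\x}$ moves by exactly $-\tau q\,\g_{a_j}(\w^{(j)};\x,y)$. We compare SAM with the reference sequence
\[
\bw_1=\w_1,\qquad\bw_{t+1}^{(j)}=\bw_t^{(j)}-\tau\g_{a_j}(\bw_t^{(j)}).
\]
It does not depend on $S$, its neurons do not interact, and $\norm{P(\bw_t^{(j)}-\w_1^{(j)})}\le\alpha$.

\emph{Step 1: noise components of the reference sequence.} Fix a neuron and drop its index. Given $(\z,y)$, the noise is uniform on a sphere in $V^\perp$. So if $P^\perp\bm u=\nu\ee$ with $\nu>0$ and $\norm{\ee}=1$, then $P^\perp\g_a(\bm u)=\Gamma\ee$, where
\[
\Gamma=\E\big[\ind{y=-a}\,\ip{\ee}{\bxi}\,\ind{\nu\ip{\ee}{\bxi}>|\ip{\bm u}{\z}|}\big]\in[0,L].
\]
Neither $\Gamma$ nor $P\g_a(\bm u)$ depends on $\ee$, and $P^\perp\g_a(\bm u)=0$ if $\nu=0$. Hence $P^\perp\bw_t$ is a multiple of $P^\perp\w_1$, with a factor that depends on $\w_1$ only through $P\w_1$ and $\norm{P^\perp\w_1}$. Its norm $\nu_t$ obeys $\nu_{t+1}\le\max\{\nu_t-\tau\Gamma_t,\tau L\}$. We record three consequences, for a fixed $\x$ with $\z\ne0$.
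\begin{enumerate}
\item[(a)] We have $|\ip{\bw_t}{\x}|\le|\ip{\w_1}{\z}|+|\ip{\w_1}{\bxi}|+2\norm{\x}$.
\item[(b)] We have $\Pr(\ip{\bw_t}{\x}>\norm{\z})\ge1/100$. Indeed, it suffices that $\ip{\w_1}{\z}>2\norm{\z}$ and $\ip{\bw_t}{\bxi}\ge0$, and the latter has conditional probability at least $1/2$.
\item[(c)] If $\norm{\w_1}\le2\sqrt d$ and $\tau(t-1)\ge d^{-9}$, then $L\nu_t\le d^{-9}$.
\end{enumerate}
To see (c), suppose that $L\nu_t>d^{-9}$ at some step. The events $y=-a$, $\norm{\z}\le d^{-11}$ and $\ip{\ee}{\bxi}\ge\norm{\bxi}/d$ are independent. Using \eqref{eq:small}, their probabilities are at least $1/2$, $d^{-22}$ and $1/4$. On their intersection,
\[
\ip{\ee}{\bxi}\ge\frac L{2d},\qquad\nu_t\ip{\ee}{\bxi}\ge\frac{d^{-10}}2>3\sqrt d\,\norm{\z}\ge|\ip{\bw_t}{\z}| .
\]
Thus $\Gamma_t\ge Ld^{-23}/16$. At this rate $\nu_t$ reaches $d^{-9}/L$ within time $d^{-9}$. It then stays below this level, because $\tau L^2\le d^{-9}$.

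\emph{Step 2: output of the reference sequence.} Let $(\x',y')\sim D$ be an independent example with signal $\z'$, and put
\[
\g_a^0=\E'\big[\ind{y'=-a}\ind{\ip{\w_1}{\z'}>0}\,\z'\big].
\]
Under the conditions of (c), the signs of $\ip{\bw_t}{\x'}$ and $\ip{\w_1}{\z'}$ can differ only if $|\ip{\w_1}{\z'}|\le\alpha+d^{-9}$. This has probability at most $(\alpha+d^{-9})/\norm{\z'}$ over $\w_1$. The earlier steps last for a time $O(d^{-9})$, and the event $\norm{\w_1}>2\sqrt d$ contributes $e^{-\Omega(d)}$. Since $d^{-9}\le\alpha d^{-4}$ and $\alpha\le d^{-4}$,
\[
\E\norm{P(\bw_{T+1}-\w_1)+\alpha\g_a^0}=O(\alpha d^{-4}),\qquad\E[L\nu_{T+1}]=O(\alpha d^{-4}).
\]
Fix a test input $\x$. Linearizing the ReLU at $\ip{\w_1}{\z}$, over a change of at most $\alpha\norm{\z}$, has expected error $O(\alpha^2)$. Hence
\[
\E\Big|\sigma(\ip{\bw_{T+1}}{\x})-\ip{\w_1}{\z}_++\alpha\ind{\ip{\w_1}{\z}>0}\ip{\g_a^0}{\z}\Big|=O(\alpha d^{-4}).
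\]
We subtract the two neurons of each initial pair and average over the $m/2$ independent pairs. This gives
\begin{equation}\label{eq:ref}
\E\Big|h(\bw_{T+1},\x)-\frac\alpha2\chi(\z)\Big|=O(\alpha d^{-4}),\qquad
\chi(\z)=\norm{\z}\,\E'\norm{\z'}\;\E'\big[y'k(\varphi-\varphi')\big],
\end{equation}
where $k$ is $2\pi$-periodic and $k(u)=\frac{\pi-|u|}{2\pi}\cos u$ on $[-\pi,\pi]$.

The Fourier coefficient of $k$ at an even frequency $l$ is
\[
\hat k(l)=\frac1{2\pi}\int_{-\pi}^\pi k(u)\cos(lu)\,du=\frac{(l-1)^{-2}+(l+1)^{-2}}{2\pi^2}.
\]
The label has the expansion $y=\frac4\pi\sum_{l\text{ odd}}(-1)^{(l-1)/2}\,l^{-1}\cos(lK\varphi)$. For odd $l$ we have $|\cos lu|\le l|\cos u|$. Since $\sum_{l\ge3\text{ odd}}l^{-2}<1/4$,
\[
y\,\E'[y'k(\varphi-\varphi')]\ge\frac4\pi|\cos K\varphi|\Big(\hat k(K)-\sum_{l\ge3\text{ odd}}\hat k(lK)\Big)=\Omega\Big(\frac{|\cos K\varphi|}{K^2}\Big).
\]
By \eqref{eq:typical}, $y\chi(\z)\ge d^{-7/2}$ with probability $1-o(1)$. Together with \eqref{eq:ref} and Markov's inequality, this shows that
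\begin{equation}\label{eq:refmargin}
yh(\bw_{T+1},\x)\ge\alpha d^{-7/2}/4\ge d^{-9}\qquad\text{with probability }1-o(1).
\end{equation}

\emph{Step 3: SAM follows the reference sequence.} Let $\bm\Delta_{j,t}=\w_t^{(j)}-\bw_t^{(j)}$, whose norm is always at most $2\alpha L\le L$. Let $t_j$ be the first time at which $\norm{\bm\Delta_{j,t}}>1$. Put $Z_t=\av\norm{\bm\Delta_{j,\min\{t,t_j\}}}^2$, and let $t_*$ be the first time at which $Z_t>L^{-12}$. For $t<t_*$ we have $\av\norm{\bm\Delta_{j,t}}^2\le L^2Z_t$, and so
\begin{equation}\label{eq:close}
\av\ip{\bm\Delta_{j,t}}{\x}^2\le L^{-8}\qquad\text{whenever }\norm{\x}\le L .
\end{equation}

At step $t$, write $\bar u_j=\ip{\bw_t^{(j)}}{\x}$ for the drawn example. By (a) and $r\ge\log d$, both $\Pr(\bar u_j>(r-1)\norm{\x})$ and $\E(\bar u_j-r\norm{\x})_+$ are smaller than any power of $1/d$.

We first show that $q$ is close to $1$. By (b) and Chebyshev's inequality, at least $m/400$ neurons have $s_j=-1$ and $\bar u_j>\norm{\z}$, except with probability $O(1/m)$. By \eqref{eq:small}, $\norm{\z}\ge40L^{-4}$ except with probability $O(dL^{-8})$. If both hold and $t<t_*$, then \eqref{eq:close} leaves at least $m/800$ neurons with $s_j=-1$ and $u_j>0$. In that case
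\[
y\tilde h\le-\frac\lambda{800}+\av(\bar u_j-r\norm{\x})_++L^{-4}.
\]
As $\lambda\ge1$, the right side is below $-10^{-3}$ except with negligible probability. Therefore $\E[(1-q)\ind{t<t_*}]=O(dL^{-8})$.

Now let $t<\min\{t_*,t_j\}$. Unless $\bar u_j>(r-1)\norm{\x}$, neuron $j$ moves by $-\tau q\,\g_{a_j}(\w_t^{(j)};\x,y)$. The map $\g_a(\cdot;\x,y)$ is a subgradient of a convex function, so it is monotone. Hence
\begin{align*}
\norm{\bm\Delta_{j,t+1}}^2\le{}&\norm{\bm\Delta_{j,t}}^2+2\tau\big\langle\bm\Delta_{j,t},\,\g_{a_j}(\bw_t^{(j)})-\g_{a_j}(\bw_t^{(j)};\x,y)\big\rangle\\
&+2\tau L\norm{\bm\Delta_{j,t}}\big(1-q+\ind{\bar u_j>(r-1)\norm{\x}}\big)+4\tau^2L^2 .
\end{align*}
Averaging over the drawn example replaces $\g_{a_j}(\bw_t^{(j)};\x,y)$ by its empirical mean. Since $\bw_t$ is independent of $S$, this mean is within $L/\sqrt n\le L^{-7}$ of $\g_{a_j}(\bw_t^{(j)})$ in root mean square. We apply the Cauchy--Schwarz inequality over $j$, use $Z_t\le L^{-12}$, and sum over $t$:
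\[
\E Z_{\min\{T+1,t_*\}}=O\big(L^{-6}\cdot dL^{-7}+\tau L^2\big)=o(L^{-12}).
\]
Thus $t_*>T+1$ with probability $1-o(1)$. In that case \eqref{eq:close} gives $|h(\w_{T+1},\x)-h(\bw_{T+1},\x)|\le L^{-4}$. The theorem follows from \eqref{eq:refmargin}, because $\sqrt m\,(d^{-9}-L^{-4})>1$. \qed

\section{Omitted Proofs for the Lower Bounds}\label{app:lower}
We repeatedly use the following standard bound: a coordinate $U$ of a uniform unit vector in $\R^k$ satisfies $\Pr(|U|>s)\le2e^{-ks^2/2}$.

\subsection{Proof of Proposition~\ref{prop:lazy}}
Write $\hat\x_i=\x_i/\norm{\x_i}$ and $u_{ji}^1=\ip{\w_1^{(j)}}{\x_i}$. The hypotheses imply $M^{80}\le m\le e^{d/1000}$. By a union bound, with probability $1-o(1)$, all $\norm{P\hat\x_i}$ are at most $1/2$, and the noise vectors have pairwise cosines at most $1/4$ in absolute value. Then $|\ip{\hat\x_i}{\hat\x_l}|\le1/2$ for $i\ne l$. Fix such a training set.

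\emph{Step 1: the training set is separable at initialization.} Let $k\in\{d,d+1\}$ be odd, and let $H_k$ be the orthonormal Hermite polynomial of degree $k$. The $k$-th Hermite coefficient $\mu$ of $\ind{u>0}$ satisfies
\[
|\mu|=\frac{(k-2)!!}{\sqrt{2\pi\,k!}}=\Omega(k^{-3/4}),
\]
so $|\mu|\ge2/d$. The corresponding coefficient $\mu_i$ of $\sigma'(\norm{\x_i}u)$ is within $\sqrt\zeta\le1/d$ of $\mu$. For $\g\sim\mathcal N(0,I_d)$, define
\[
\vv_S(\g)=\frac{\sign\mu}{n}\sum_{l=1}^ny_lH_k(\ip{\g}{\hat\x_l})\,\hat\x_l .
\]
Then $\E\norm{\vv_S(\g)}^2\le1$, and
\[
\E\big[y_i\sigma'(\ip{\g}{\x_i})\ip{\vv_S(\g)}{\x_i}\big]=\frac{\norm{\x_i}|\mu_i|}n\sum_{l=1}^ny_iy_l\ip{\hat\x_i}{\hat\x_l}^{k+1}\ge\frac{1-n2^{-d}}{nd}\ge\frac1{2nd}.
\]
Put $\vv_j=a_j\vv_S(\w_1^{(j)})/\sqrt d$. By Markov's and Chebyshev's inequalities, with probability at least $1-1/d-32n^3d^2L^2/m$,
\begin{equation}\label{eq:sep}
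\av\norm{\vv_j}^2\le1,\qquad\av y_ia_j\sigma'(u_{ji}^1)\ip{\vv_j}{\x_i}\ge\frac1{4nd^{3/2}}\ge M^{-2}\quad\text{for all }i .
\end{equation}

Next, $\int(\sigma'(u+s)-\sigma'(u-s))\,du=2s$, and the density of $u_{ji}^1$ is at most $1/2$. By Markov's inequality, with probability at least $1-1/d$,
\begin{equation}\label{eq:band}
\av\big(\sigma'(u_{ji}^1+M^{-16})-\sigma'(u_{ji}^1-M^{-16})\big)\le M^{-15}\quad\text{for all }i .
\end{equation}

\emph{Step 2: the perceptron argument.} Assume \eqref{eq:sep} and \eqref{eq:band}. Let $\tau_{t,i}=\eta_{t,i}/\sqrt m$. Define $\tilde u_j$, $\tilde h_{t,i}$ and $q_{t,i}$ as before, at the point $\tilde\w_{t,i}$ and the example $i$. Put $A_t=\sum_{s<t}\sum_i\tau_{s,i}q_{s,i}$. Each neuron has moved by at most $LA_t$ at time $t$, so it suffices to prove that $A_t\le M^7\kappa$.

Suppose that this holds for all $t\le t_0$, where $t_0\le T$, and let $A=A_{t_0+1}$. For $t\le t_0$ and each $i$, the changes $e_j=\tilde u_j-u_{ji}^1$ satisfy
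\[
(\av e_j^2)^{1/2}\le L(LA_t+r)\le2L^2M^7\kappa\le M^{-30}.
\]
At most a fraction $M^{-28}$ of them exceed $M^{-16}$ in absolute value. By \eqref{eq:band},
\begin{equation}\label{eq:flip}
\big(\av|\sigma'(\tilde u_j)-\sigma'(u_{ji}^1)|^2\big)^{1/2}\le M^{-7}.
\end{equation}
Let $W^2=\av\norm{\w_{t_0+1}^{(j)}-\w_1^{(j)}}^2$. Taking inner products of the updates with $\vv_j$, and using \eqref{eq:sep} and \eqref{eq:flip}, we get
\[
W\ge A(M^{-2}-LM^{-7})\ge\frac{A}{2M^2}.
\]

For an upper bound, monotonicity of $\sigma'$ gives
\[
|\sigma(\tilde u_j)-\sigma(u_{ji}^1)-\sigma'(\tilde u_j)e_j|\le|e_j|\,|\sigma'(\tilde u_j)-\sigma'(u_{ji}^1)| .
\]
Together with $\Phi(\w_1,\cdot)=0$, $\norm{\tilde\w_{t,i}-\w_t}\le\rho$ and \eqref{eq:flip}, this yields
\[
\av y_ia_j\sigma'(\tilde u_j)\ip{\w_t^{(j)}-\w_1^{(j)}}{\x_i}\le y_i\tilde h_{t,i}+2L^2\kappa+Lr .
\]
Also $(u-\log T)/(1+e^u)\le1/T$ for all $u$, so $q_{t,i}\,y_i\tilde h_{t,i}\le q_{t,i}\kappa+1/(T\sqrt m)$. Expanding the square at each step,
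\[
W^2\le2A(\kappa+2L^2\kappa+Lr)+\frac{2\tau}{\sqrt m}+L^2\tau A\le9L^2\kappa A+2\kappa^2 .
\]
If $A\ge\kappa$, the two bounds on $W$ give $A\le44M^4L^2\kappa\le M^7\kappa$. This completes the induction. \qed

\medskip
\noindent\emph{Remark.} For GD with constant step size $\eta$, the bound on $A_{T+1}$ reads $\frac1{nT}\sum_{t,i}q_{t,i}\le M^7(1+\eta+\log T)/(\eta T)$. Once the right side is below $1/(2n)$, some iterate classifies all of $S$ correctly.

\subsection{Proof of Proposition~\ref{prop:corr} and Theorem~\ref{thm:pop}}
We work in $L^2$ of the uniform distribution on the unit sphere of $\R^d$, with norm $\norm{\cdot}_2$. Let $\Pi$ be the projection onto the orthogonal complement of the polynomials of degree at most $d$.

\begin{lemma}\label{lem:ridge}
Let $f_1,f_2\in L^2$ be functions of $\ip{\ee_1}{\bom}$ and $\ip{\ee_2}{\bom}$ respectively, where $\ee_1,\ee_2$ are unit vectors with $|\ip{\ee_1}{\ee_2}|\le1/2$. Then $|\ip{\Pi f_1}{\Pi f_2}|\le e^{-d/9}\norm{f_1}_2\norm{f_2}_2$.
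\end{lemma}
\begin{proof}
Let $s=\ip{\ee_1}{\ee_2}$, and let $Q_k$ be the Gegenbauer polynomial of the sphere with $Q_k(1)=1$. We use two classical facts \cite[Chapter 2]{atkinson}. By the Funk--Hecke formula, the harmonic components of degree $k$ satisfy $|\ip{f_{1,k}}{f_{2,k}}|=|Q_k(s)|\,\norm{f_{1,k}}_2\norm{f_{2,k}}_2$. By Laplace's integral, $Q_k(s)=\E(s+\mathrm i\sqrt{1-s^2}\,U)^k$, where $U$ is a coordinate of a uniform unit vector in $\R^{d-1}$.

The base of this power has modulus at most $1$, and at most $2^{-1/2}$ when $|U|\le1/2$. So $|Q_k(s)|\le2^{-d/2}+2e^{-(d-1)/8}\le e^{-d/9}$ for $k>d$. Summing over $k>d$ with the Cauchy--Schwarz inequality proves the claim.
\end{proof}

Since $m\le e^{d/1000}$, a union bound shows that the following holds with probability $1-o(1)$. Every neuron has $\norm{P\w_1^{(j)}}\le\sqrt d/8$ and $\sqrt d/2\le\norm{P^\perp\w_1^{(j)}}\le2\sqrt d$. The vectors $P^\perp\w_1^{(j)}$ of different initial pairs have cosines at most $1/4$ in absolute value. We work on this event.

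Let each $\w^{(j)}$ be within distance $1$ of $\w_1^{(j)}$, and condition on the multiplier $L'\in\{1,L\}$. Neuron $j$ then computes
\[
f_j(\bom)=\sigma(\ip{\bm u_j}{\bom}),\qquad\bm u_j=P\w^{(j)}+L'P^\perp\w^{(j)} .
\]
We have $\norm{f_j}_2\le\norm{\bm u_j}/\sqrt d\le3L$ and $\norm{P\bm u_j}\le\norm{\bm u_j}/3$. The vectors $\bm u_j$ of different pairs have cosines at most $\frac19+\frac14+o(1)\le\frac12$ in absolute value.

\begin{proof}[Proof of Proposition~\ref{prop:corr}]
The outputs of the two neurons in a pair differ by at most $2L\delta$ at every point. Applying Lemma~\ref{lem:ridge} to neurons from different pairs,
\[
\norm{\Pi\Phi}_2^2\le\frac1m\Big(\frac m2(2L\delta)^2+9L^2m^2e^{-d/9}\Big)\le L^2\big(2\delta+3m^{-1/2}\big)^2 .
\]
Replacing $\Phi$ by the polynomial $\Phi_0=\Phi-\Pi\Phi$ therefore changes $\E[y\Psi(\Phi)]$ by at most the second term of the claimed bound.

Given $P^\perp\bom$, the function $\Phi_0$ is a trigonometric polynomial of degree at most $d$ in the uniform angle $\varphi$. The circle splits into at most $2d$ arcs on which it is monotone, so $\Psi(\Phi_0)$ has total variation at most $4d$. The label $\sign\cos(K\varphi)$ has a periodic antiderivative bounded by $\pi/(2K)$. Integration by parts gives
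\[
\E[y\Psi(\Phi_0)]\le\frac1{2\pi}\cdot4d\cdot\frac\pi{2K}=\frac dK .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pop}]
Let $\norm{\w-\w_1}\le1$. Since $K>d$, the label satisfies $\Pi y=y$. It is also invariant under the orthogonal maps that fix $V$ pointwise. Let $O$ and $O'$ be independent Haar-distributed maps of this kind. Then
\[
\big(\E[yf_j]\big)^2\le\norm{\E_O\,\Pi(f_j\circ O)}_2^2=\E_{O,O'}\ip{\Pi(f_j\circ O)}{\Pi(f_j\circ O')} .
\]
The directions of $f_j\circ O$ and $f_j\circ O'$ have cosine at most $1/2$ in absolute value, except with probability $2e^{-(d-2)/32}$. Lemma~\ref{lem:ridge} thus gives $|\E[yf_j]|\le3Le^{-d/66}$. Summing over the neurons and averaging over $L'$, we get $|\E_D[y\Phi(\w,\x)]|\le e^{-d/70}$. By convexity of $\ell$, and since $\mathcal L(\w_1)=\ell(0)$,
\[
\mathcal L(\w_1)-\mathcal L(\w)\le|\ell'(0)|\,e^{-d/70}\qquad\text{whenever }\norm{\w-\w_1}\le1 .
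\]

Join the iterates $\w_1,\dots,\w_{T+1}$ by line segments. Smoothness gives
\[
\mathcal L(\w_t-s\nabla\mathcal L(\w_t))\le\mathcal L(\w_t)-\frac s2\norm{\nabla\mathcal L(\w_t)}^2\qquad\text{for }0\le s\le\eta .
\]
By the Cauchy--Schwarz inequality, every point $\w$ of this path satisfies $\norm{\w-\w_1}^2\le2\eta T\,(\mathcal L(\w_1)-\mathcal L(\w))$. As long as the path stays in the unit ball around $\w_1$, it follows that
\[
\norm{\w-\w_1}^2\le2e^{d/100-d/70}<1 .
\]
So the path never reaches the boundary of the ball, and this bound holds for every iterate. Finally, $|\Phi(\w_t,\x)|\le L\norm{\w_t-\w_1}\le e^{-d/500}$.
\end{proof}

\end{document}
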